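# Optimal design with uncertainties: when are simple laminates enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under random loads, the optimality conditions for two-phase conductors in $\mathbb R^d$ admit sequential laminates of every rank up to $d$. We ask where an optimal design actually needs rank $d$. For risk-averse energy maximization we prove that, almost everywhere on that set, the second moment of the load is controlled by its spatial gradient. No regularity of the design is assumed. Consequently, for nonvanishing piecewise constant loads in the plane, every optimal design is a simple laminate almost everywhere, whatever the domain, the number of states and the law of the load. The same holds for compliance minimization when the ratio of the conductivities is at most $3$, and this number is sharp for the optimality system.

## 1 Introduction

Two-phase optimal design problems are usually relaxed by admitting composites [2, 14], and one would like to know how complicated these have to be. With one state equation, simple laminates suffice [14]. With several states, the general theory provides sequential laminates whose rank can be as large as the dimension $d$ [2]. More is known when there are fewer than $d$ states [4], or when the data are spherically symmetric [5, 9, 15].

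Random loads, with the expected cost as objective, were considered in [6, 16]. In [6] the optimality conditions are interpreted through simple laminates whose direction depends on the outcome, whereas a design has to be fixed in advance. Alphonse, Kunštek and Vrdoljak [3] recently treated convex risk measures such as the conditional value-at-risk (CVaR). Their conditions select the microstructure through a sensitivity matrix. This matrix is a weighted average over all outcomes, so it typically has full rank, and for an open set of its values the selected laminate has rank $d$. This raises the question studied here: *does uncertainty really force laminates of full rank, and if so, where?*

We use the setting of [3]. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be open and bounded, and let $0<\alpha<\beta$. Write $\lambda^-_\theta$ and $\lambda^+_\theta$ for the harmonic and arithmetic means of $\alpha,\beta$ with weights $\theta,1-\theta$. The set $K(\theta)$ of effective conductivities consists of the symmetric matrices with eigenvalues $\lambda_j\in[\lambda_\theta^-,\lambda_\theta^+]$ such that, when $0<\theta<1$,
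$$
\sum_{j=1}^d\frac1{|\lambda_j-c|}\le\frac1{|\lambda^-_\theta-c|}+\frac{d-1}{|\lambda^+_\theta-c|}\qquad\text{for }c=\alpha,\beta, \tag{1.1}
$$
see [12, 14]. Let $\mathcal A$ be the set of measurable pairs $(\theta,A)$ with $A\in K(\theta)$ a.e.

Given a probability space $(S,\mathcal F,\mathbb P)$ and loads $f=(f_1,\dots,f_m)\in L^2(S;H^{-1}(\Omega))^m$, the states $u_i(s,\cdot)\in H_0^1(\Omega)$ and the random energy are defined by
$$
-\operatorname{div}(A\nabla u_i)=f_i(s,\cdot),\qquad \mathcal E(A)(s)=\sum_{i=1}^m\int_\Omega A\nabla u_i\cdot\nabla u_i\,dx .
$$
For a risk measure $\mathcal R$ and a multiplier $\lambda>0$ we consider
$$
\min_{(\theta,A)\in\mathcal A}\ \mathcal R[\mathcal J(\theta,A)]+\varrho(\theta) \tag{P}
$$
in two cases:

- *energy maximization*, which is the example computed in [3], with $\mathcal J=-\mathcal E$ and $\varrho(\theta)=\lambda\int_\Omega\theta$;
- *compliance minimization*, with $\mathcal J=\mathcal E$ and $\varrho(\theta)=\lambda\int_\Omega(1-\theta)$.

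For a solution $(\theta^*,A^*)$, the object of interest is the set
$$
E=\{x\in\Omega:\ \lambda_{\max}(A^*(x))<\lambda^+_{\theta^*(x)}\}. \tag{1.2}
$$
No laminate of rank less than $d$ has such a conductivity. For $d=2$, (1.1) shows that $A^*$ is a simple laminate precisely outside $E$. Pure phases are counted as simple laminates.

Our main result, Theorem 4.1, states that for energy maximization there is a subgradient $\pi^*$ of $\mathcal R$ such that
$$
\big(\mathbb E[\pi^*|f|^2]\big)^2\le C_0\,\mathbb E[\pi^*|\nabla f|^2],\qquad C_0=d^3\lambda\alpha\,\frac{\beta+(d-1)\alpha}{\beta-\alpha}, \tag{1.3}
$$
at almost every point of $E$ near which $f$ is of class $H^1$. Thus a nonzero load can sustain laminates of full rank only where it varies in space. In particular, $E$ is a null set for nonvanishing piecewise constant loads. To our knowledge this is new even for two deterministic states in the plane. We also treat compliance minimization and unloaded regions.

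The proof rests on an identity of Bochner type, obtained from the null Lagrangian behind the bounds (1.1) [12, 14]. Since $E$ is merely measurable, we use a blow-up argument, as in partial regularity theory [8]. The difficulty is that the complement of $E$ may be dense and carries a Lagrange multiplier. We deal with it by constructing a comparison design that is a pure phase on any given small set. The construction uses an obstacle problem, in the spirit of the periodic microstructures of Liu, James and Leo [11].

The paper is organized as follows. Section 2 parametrizes the laminates by a convex set and derives the optimality system. Section 3 contains the local analysis of this system. In Section 4 we draw the consequences for (P) and give examples. Section 5 contains final remarks.

## 2 Sequential laminates and necessary conditions of optimality

**Assumption 2.1.** The functional $\mathcal R:L^1(S)\to\mathbb R$ is convex, lower semicontinuous and nondecreasing, and $\mathcal R[X+c]=\mathcal R[X]+c$ for constants $c$.

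This covers the expectation and CVaR, and is assumed throughout. The functional $\mathcal R$ is then continuous, and its subgradients $\pi\in L^\infty(S)$ satisfy $\pi\ge0$ and $\mathbb E[\pi]=1$. As in [3], problem (P) has a solution by compactness of $H$-convergence.

To treat both cases together, put $(a,b)=(\alpha,\beta)$ for energy maximization and $(a,b)=(\beta,\alpha)$ for compliance minimization. Set
$$
\delta=\frac ba-1,\qquad\kappa=d+\delta,\qquad\Sigma=\{I+\delta Z:\ Z=Z^\top\ge0,\ \operatorname{tr}Z\le1\}.
$$
For $B=I+\delta Z\in\Sigma$ and a symmetric matrix $M$, define
$$
\tau=\kappa-\operatorname{tr}B=\delta(1-\operatorname{tr}Z),\qquad A(B)=a(I+\tau B^{-1}),\qquad L_B(M)=\tau M+(B:M)I .
$$
We write $\tau_0,\tau'$ for the values of $\tau$ at $B_0,B'$. Both $B$ and $B+\tau I$ are uniformly positive definite on $\Sigma$, and $L_B(I)=\kappa I$.

By the lamination formula [2, §2.2], $A(B)$ is a sequential laminate with matrix phase $a$, in proportion $\operatorname{tr}Z$, and core $b$. Its lamination directions are orthonormal eigenvectors of $Z$ with nonzero eigenvalues. The interior of $\Sigma$ therefore parametrizes laminates of full rank.

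**Lemma 2.2.** *Let $(\theta^*,A^*)\in\mathcal A$. There is a measurable $B:\Omega\to\Sigma$ with the same volume fractions such that $\delta\,(A^*-A(B))\ge0$ and $E=\{B\in\operatorname{int}\Sigma\}$.*

*Proof.* Let $z$ be the local fraction of phase $a$. If $z\in\{0,1\}$, take $Z=zI/d$. Otherwise put $\tau=\delta(1-z)$ and define $\hat Z$ by
$$
I+\delta\hat Z=a\tau(A^*-aI)^{-1}.
$$
We have $\lambda^+_{\theta^*}-a=a\tau$ and $\lambda^-_{\theta^*}-a=a\tau/(1+\delta z)$. Hence $\hat Z\ge0$, with $\hat Z>0$ exactly on $E$. Also $\hat Z\neq0$, because $\lambda^+_{\theta^*}I\notin K(\theta^*)$. The bound (1.1) with $c=a$ reads $\delta\operatorname{tr}\hat Z\le\delta z$. So $Z=z\hat Z/\operatorname{tr}\hat Z$ satisfies $\delta Z\ge\delta\hat Z$, which gives the claim. ∎

For a Hilbert space $\mathcal H$ and $h\in\mathcal H^d$, let $G(h)=(\langle h_j,h_k\rangle)_{jk}$ denote the Gram matrix. Matrices act on $\mathcal H^d$ by $(Mh)_j=\sum_kM_{jk}h_k$.

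**Lemma 2.3.** *Let $(\theta^*,A^*)$ solve (P), and let $B$ be as in Lemma 2.2. Then $(\theta^*,A(B))$ also solves (P), and there is $\pi^*\in\partial\mathcal R(\mathcal J(\theta^*,A^*))$ with the following properties. The two designs have the same state $u$ on $\{\pi^*>0\}$. Regard $u$ and $g=f/a$ as taking values in $\mathcal H=L^2(S,\pi^*\mathbb P;\mathbb R^m)$, equipped with*
$$
\langle\xi,\xi'\rangle=\rho^{-2}\,\mathbb E[\pi^*\xi\cdot\xi'],\qquad\rho^2=\frac{\lambda}{(\beta-\alpha)\kappa}.
$$
*Then $p=B^{-1}\nabla u$ and $Y=L_B(G(p)-I)$ satisfy*
$$
-\operatorname{div}(\nabla u+\tau p)=g,\qquad\delta\,Y:(B-B')\ge0\quad\text{a.e., for all }B'\in\Sigma. \tag{2.1}
$$

*Proof.* Write $\mathcal J^*$ and $\mathcal J_B$ for the costs of the two designs. The energy decreases when the conductivity increases, so $\mathcal J_B\le\mathcal J^*$. Therefore $B$ is optimal and $\mathcal R[\mathcal J_B]=\mathcal R[\mathcal J^*]$.

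In a direction $H=B'-B$, the derivative of $A(B)$ is $-a(\operatorname{tr}H\,B^{-1}+\tau B^{-1}HB^{-1})$. Hence the derivative of the energy in $L^1(S)$ is
$$
\mathcal E'H=a\sum_i\int_\Omega L_B\big(B^{-1}\nabla u_i\otimes B^{-1}\nabla u_i\big):H\,dx .
$$
The set $L^\infty(\Omega;\Sigma)$ is convex. For each $B'$ in it, optimality gives
$$
\max_{\pi\in\partial\mathcal R(\mathcal J_B)}\Big(-\operatorname{sgn}\delta\ \mathbb E[\pi\,\mathcal E'H]+\frac\lambda\delta\int_\Omega\operatorname{tr}H\Big)\ge0 .
$$
The expression is affine in $\pi$ and in $B'$, and the subdifferential is convex and weak-$*$ compact. By the minimax theorem, a single $\pi^*$ serves for all $B'$. With our choice of $\rho$, the inequality becomes $\delta\int Y:(B-B')\ge0$, which localizes to (2.1).

Finally, $0\le\mathbb E[\pi^*(\mathcal J^*-\mathcal J_B)]\le\mathcal R[\mathcal J^*]-\mathcal R[\mathcal J_B]=0$. Thus $\pi^*\in\partial\mathcal R(\mathcal J^*)$, and the two energies agree on $\{\pi^*>0\}$. Ordered conductivities with equal energies have equal states, by uniqueness in the Dirichlet principle. ∎

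## 3 Local analysis of laminates of full rank

In this section $U\subset\mathbb R^d$ is open and $\mathcal H$ is a real Hilbert space, which we may take to be separable. We assume that (2.1) holds in $U$, with $B:U\to\Sigma$ measurable and $u,g\in H^1(U;\mathcal H)$. We put $E=\{B\in\operatorname{int}\Sigma\}$.

Call $e\in\mathcal H^d$ a *frame* if $G(e)=I$. On $E$ we have $Y=0$, and $L_B$ is injective because $\tau\ne0$. Hence $p$ is a frame a.e. on $E$. When $g\neq0$ we shall need the condition
$$
\delta>0\qquad\text{or}\qquad\frac\beta\alpha\le\frac{d+1}{d-1}. \tag{C}
$$

### 3.1 Identities and two lemmas

Fix a constant frame $e$, and let $\perp$ denote the projection orthogonal to $e_1,\dots,e_d$. Put
$$
q=p-e,\qquad T_{jk}=\langle q_j,e_k\rangle,\qquad w_k=\langle u,e_k\rangle,\qquad(\nabla w)_{ik}=\partial_iw_k .
$$
Then $\nabla w=B+BT$, $\nabla u^\perp=Bq^\perp$ and $G(p)=I+T+T^\top+G(q)$. Define
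$$
\omega=\operatorname{skew}\nabla w=\operatorname{skew}(BT),\qquad t=\operatorname{div}w-\operatorname{tr}B=\operatorname{tr}(BT),\qquad X=\tau T+2\omega+tI .
$$
The components of the flux along $e$ form the matrix $\nabla w+\tau(I+T)$. Subtracting the divergence-free field $(\nabla w)^\top-(\operatorname{div}w)I$ leaves $X+\kappa I$. Also $\operatorname{sym}X=L_B(\operatorname{sym}T)$. Therefore
$$
-\sum_i\partial_iX_{ik}=\langle g,e_k\rangle,\qquad\operatorname{sym}X=\tfrac12\big(Y-L_B(G(q))\big). \tag{3.1}
$$
For $B'\in\Sigma$ we have $\operatorname{tr}(B-B')=\tau'-\tau$. Contracting $X$ with $\nabla w-B'=(B-B')+BT$ gives
$$
(\nabla w-B'):X=P+\tau BT:T+2|\omega|^2+t^2, \tag{3.2}
$$
where
$$
P=\tfrac12(B-B'):Y+\tfrac12(\tau B'-\tau'B):G(q).
$$

Where $Y$ vanishes on an open set, (3.1) yields $\operatorname{div}\operatorname{div}L_B(G(q))=2\sum_k\langle\partial_kg,e_k\rangle$. The first lemma shows that the left-hand side is positive for the linearized equations.

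**Lemma 3.1.** *Let $B_0\in\operatorname{int}\Sigma$ and $\gamma\in\mathcal H$ be constant. Let $v$ be smooth with values orthogonal to $e$, let $W$ be a smooth skew matrix field, and put $\omega_0=\operatorname{skew}(B_0W)$. Suppose that*
$$
-\operatorname{div}\big((I+\tau_0B_0^{-1})\nabla v\big)=\gamma^\perp, \tag{3.3}
$$
$$
\partial_i(\omega_0)_{jk}+\partial_j(\omega_0)_{ki}+\partial_k(\omega_0)_{ij}=0,\qquad-\sum_i\partial_i(\tau_0W+2\omega_0)_{ik}=\langle\gamma,e_k\rangle. \tag{3.4}
$$
*Put $h=B_0^{-1}\nabla v+We$ and $Q=\operatorname{div}\operatorname{div}L_{B_0}(G(h))$. If (C) holds or $\gamma=0$, then*
$$
|\nabla h|^2\le CQ,\qquad|\gamma|^2\le\tfrac12C_*Q ,
$$
*with constants depending only on $B_0$ and $\delta$. If $\delta>0$, one can take $C_*=d\kappa$.*

*Proof.* We drop the subscript $0$ and rotate coordinates so that $B=\operatorname{diag}(\sigma_j)$. The product rule gives
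$$
Q=\tau|\operatorname{div}h|^2+\tau\sum_{j,k}\langle\partial_jh_k,\partial_kh_j\rangle+2\sum_{i,j}\sigma_j|\partial_ih_j|^2+2\sum_j\langle h_j,\tau\partial_j\operatorname{div}h+\sigma_j\Delta h_j\rangle .
$$
The last sum vanishes. For the $\perp$ components, this follows by differentiating (3.3). The remaining components contribute twice
$$
\sum_{j,k}W_{jk}\Big(\tau\sum_i\partial_j\partial_iW_{ik}+\Delta\omega_{jk}\Big)=\sum_{i,j,k}W_{jk}\,\partial_j\partial_i(\tau W+2\omega)_{ik}=0,
$$
where we used the two equations of (3.4) in turn. We also record that
$$
-\gamma^\perp=\sum_j(\tau+\sigma_j)\partial_jh_j^\perp,\qquad-\langle\gamma,e_k\rangle=\sum_{j\ne k}(\tau+\sigma_j+\sigma_k)\partial_jW_{jk}. \tag{3.5}
$$

*The case $\delta>0$.* We claim that $\sum_{j\ne k}\langle\partial_jh_k,\partial_kh_j\rangle\ge0$. The $\perp$ components contribute $|\partial_{jk}v|^2/(\sigma_j\sigma_k)$. The other terms can be grouped by triples of distinct indices. The triple $\{1,2,3\}$ contributes $-2(c_1c_2+c_2c_3+c_3c_1)$, where $c_1=\partial_1W_{23}$ and cyclically. Put $y_1=(\sigma_2+\sigma_3)c_1$ and cyclically. Then $y_1+y_2+y_3=0$ by (3.4), and so
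$$
(\sigma_1+\sigma_2)(\sigma_2+\sigma_3)(\sigma_3+\sigma_1)(c_1c_2+c_2c_3+c_3c_1)=-\sum_{j=1}^3\sigma_jy_j^2\le0 .
$$
This proves the claim, and hence
$$
Q\ge\tau|\operatorname{div}h|^2+2\sum_{i,j}\sigma_j|\partial_ih_j|^2 .
$$
The last term is at least $2\sum_j\sigma_j|\partial_jh_j^\perp|^2+2\sum_{j\neq k}(\sigma_j+\sigma_k)(\partial_jW_{jk})^2$. Now apply
$$
\Big|\sum_j(\tau+t_j)x_j\Big|^2\le\Big(\tau+\tfrac12\sum_jt_j\Big)\Big(\tau\Big|\sum_jx_j\Big|^2+2\sum_jt_j|x_j|^2\Big)
$$
to each equation of (3.5), with $t_j=\sigma_j$ or $t_j=\sigma_j+\sigma_k$. The first factor is at most $\tau+\frac{d-1}2\operatorname{tr}B\le d\kappa/2$. Summing gives $|\gamma|^2\le d\kappa Q/2$.

*The case $\delta<0$.* By (3.5), it suffices to bound $|\nabla h|^2$. We have
$$
Q\ge-|\tau||\operatorname{div}h|^2+\sum_{i,j}(2\sigma_j-|\tau|)|\partial_ih_j|^2 .
$$
The numbers $1-\sigma_j$ are positive and have sum $|\delta|-|\tau|$. Using $|\operatorname{div}h|^2\le d|\nabla h|^2$, we obtain
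$$
Q\ge\big(2-2|\delta|-(d-1)|\tau|\big)|\nabla h|^2 .
$$
Under (C) we have $|\tau|<|\delta|\le2/(d+1)$, so the coefficient is positive.

If instead $\gamma=0$, then (3.5) gives
$$
\operatorname{div}h^\perp=\sum_j\frac{1-\sigma_j}{1-|\tau|}\,\partial_jh_j^\perp,\qquad\sum_j\partial_jW_{jk}=\sum_j\frac{1-\sigma_j}{1+\sigma_k-|\tau|}\,\partial_jW_{jk}.
$$
In both formulas the weights have sum less than $1$. Thus $|\operatorname{div}h|\le|\nabla h|$, and $Q\ge2\sum_{i,j}(\sigma_j+\tau)|\partial_ih_j|^2$ with $\sigma_j+\tau>0$. ∎

The second lemma provides the comparison design. We write $U_r$ for the ball of radius $r$ about the origin.

**Lemma 3.2.** *For every measurable $D\subset U_8$ there is $\chi\in W^{2,\infty}(\mathbb R^d)$ such that, with $\mu=C_d|D|^{1/d}$,*
$$
|\chi|\le\mu,\qquad\nabla^2\chi\ge-\mu I,\qquad\Delta\chi\le1,\qquad\Delta\chi=1\ \text{ a.e. on }D .
$$

*Proof.* Let $\psi>0$ be smooth on $\overline{U_{10}}$. By [7], the problem $\det\nabla^2v_0=\psi^d$ in $U_{10}$, $v_0=0$ on $\partial U_{10}$, has a smooth convex solution. The inequality of arithmetic and geometric means gives $\Delta v_0\ge\psi$. Aleksandrov's estimate and convexity give $|v_0|+|\nabla v_0|\le C\|\psi\|_{L^d}$ on $U_9$.

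Multiply $v_0$ by a nonnegative cutoff that equals $1$ on $U_8$ and is supported in $U_9$, and extend the product with period $20$ in each variable. The resulting function $v$ satisfies $|v|\le\mu'$ and $\nabla^2v\ge-\mu'I$, with $\mu'=C_d\|\psi\|_{L^d}$.

Let $\chi$ minimize $\int(\frac12|\nabla\chi|^2+\chi)$ among periodic functions $\chi\ge v$. By the theory of the obstacle problem [10], $\chi\in W^{2,s}$ for all finite $s$, $\Delta\chi\le1$, and $\Delta\chi=1$ on $\{\chi>v\}$. Moreover, $\chi$ is the least periodic majorant of $v$ whose Laplacian is at most $1$. On the contact set $\Delta\chi=\Delta v$ a.e., so $\Delta\chi\ge\min\{1,\psi\}$ in $U_8$.

The constant $\mu'$ is such a majorant. So is
$$
\tfrac12\big(\chi(\cdot+\xi)+\chi(\cdot-\xi)\big)+\tfrac12\mu'|\xi|^2\qquad\text{for every }\xi\in\mathbb R^d .
$$
Hence $|\chi|\le\mu'$ and $\nabla^2\chi\ge-\mu'I$. Together with $\Delta\chi\le1$, this bounds $\chi$ in $W^{2,\infty}$. Now let $\psi\to1_D$ in $L^d$ and take a weak-$*$ limit. ∎

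As $|D|\to0$, the Hessians $\nabla^2\chi$ remain bounded, so $\chi\to0$ in $C^{1,1/2}$ by interpolation. Since $|\nabla^2\chi|\le\Delta\chi+C\mu$, we also have $\nabla^2\chi\to0$ in $L^1_{\rm loc}$.

### 3.2 Blow-up

Let $y\in E$ be a Lebesgue point, in the $L^2$ sense, of $B$, $p$, $g$ and $\nabla g$, at which $p(y)$ is a frame. Almost every point of $E$ has these properties. Take $y=0$ and put
$$
B_0=B(0),\qquad\Lambda=\sum_k\langle p_k(0),\partial_kg(0)\rangle .
$$
Let $Y^\circ$ be the traceless part of $Y$. For a frame $e$, define the excess density and the excess by
$$
\Xi=|\tau||q|^2+|\nabla u^\perp|^2+|\omega|^2+t^2+|Y^\circ|,
$$
$$
\Phi(r,e)=r^{-d}\int_{U_r}\Xi+\sup\Big\{r^{-d}\int_{U_r}\varphi\operatorname{tr}X:\ \varphi\in C_c^1(U_r),\ |\nabla\varphi|\le\frac1r\Big\}.
$$
For small $r$ and any two frames,
$$
\Phi(r,e')\le C\big(\Phi(r,e)+|e'-e|^2\big). \tag{3.6}
$$
For the first term of $\Phi$ this is immediate, since the averages of $|\nabla u|^2$ are bounded. For the second, put $\eta=e'-e$ and note that the symmetric part of $(\langle e_j,\eta_k\rangle)$ is $-\frac12G(\eta)$. So $\operatorname{tr}X=\tau\operatorname{tr}T+d\,t$ changes by at most
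$$
C|\eta|\big(|\tau q|+|\nabla u^\perp|+|\omega|\big)+C|\eta|^2(1+|\nabla u|),
$$
which proves (3.6).

For small $r$ put
$$
\bar p=\int_{U_r}\tau p\Big/\int_{U_r}\tau,\qquad e^r=G(\bar p)^{-1/2}\bar p,\qquad\Phi(r)=\Phi(r,e^r).
$$
Then $e^r\to p(0)$ and $\Phi(r)\to0$ as $r\to0$. The term $|\tau||q|^2$ gives
$$
|e^r-e^{8r}|^2\le C\big(\Phi(r)+\Phi(8r)\big). \tag{3.7}
$$
For the frame $e^r$ we have, by construction,
$$
\int_{U_r}\tau q^\perp=0,\qquad\int_{U_r}\tau\operatorname{skew}T=0. \tag{3.8}
$$

**Lemma 3.3.** *Let $r_n\to0$, let $N\geq1$, and put $\varepsilon_n^2=\Phi(r_n)+r_n^{2N}$. Suppose that $\Phi(8r_n)/\varepsilon_n^2$ is bounded.*

1. *If $N=1$ and (C) holds, then $|g(0)|^2\le C_*\Lambda$.*
2. *If $g=0$ in $U$, then $\Phi(r_n)/\varepsilon_n^2\to0$.*

*Proof.* We pass to subsequences freely and mostly omit the index $n$. Use the frame $e=e^{r_n}$, and replace $u,B,g$ by $u(r_nx)/r_n$, $B(r_nx)$ and $g_n=r_ng(r_nx)$. By (3.6) and (3.7),
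$$
\int_{U_8}\Xi\le C\varepsilon^2,\qquad\Big|\int\varphi\operatorname{tr}X\Big|\le C\varepsilon^2\|\varphi\|_{C^1}\quad\text{for }\varphi\in C_c^1(U_8). \tag{3.9}
$$
Let $\ell=\lim r_n/\varepsilon_n$ in case 1, and $\ell=0$ in case 2. In $L^2(U_8)$,
$$
g_n/\varepsilon\to\ell g(0),\qquad\Lambda_n:=\varepsilon^{-2}\sum_k\langle\partial_kg_n,e_k\rangle\to\ell^2\Lambda .
$$
Choose $\eta_n\to0$ so slowly that the set
$$
D=\{x\in U_8:\ |B-B_0|+|q|>\eta_n\}
$$
satisfies $|D|\to0$. For large $n$, on $D^c=U_8\setminus D$ we have $Y=0$, $T+T^\top=-G(q)$ and $|q|^2\le C\Xi$. Let $\chi$ be the function associated with $D$ by Lemma 3.2.

*Step 1: the linearized equations.* The function $u^\perp/\varepsilon$ solves a uniformly elliptic equation with coefficient $I+\tau B^{-1}$ and right-hand side $g_n^\perp/\varepsilon$. For a scalar solution, Meyers' estimate [13] bounds the gradient in $L^s(U_7)$, for some $s>2$, by the $L^2(U_8)$ norms of the gradient and of the right-hand side. Apply it to each coordinate in $\mathcal H$ and sum the squares. By Minkowski's inequality, $\nabla u^\perp/\varepsilon$ is bounded in $L^s(U_7)$.

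Let $v_n$ solve (3.3) in $U_7$ with right-hand side $\ell g(0)^\perp$ and boundary values $u^\perp/\varepsilon$. Since $B\to B_0$ in measure, the energy estimate gives
$$
q^\perp/\varepsilon-B_0^{-1}\nabla v_n\to0\ \text{ in }L^2(U_7),\qquad\int_{D\cap U_7}|\nabla u^\perp|^2=o(\varepsilon^2). \tag{3.10}
$$

Next, $1_{D^c}T/\varepsilon$ converges weakly in $L^2(U_8)$ to a field $W$. It is skew, because $|T+T^\top|\le\eta_n|q|$ on $D^c$. The fields $\tau T/\varepsilon$, $\omega/\varepsilon$ and $t/\varepsilon$ are bounded in $L^2$, so their restrictions to $D$ tend weakly to zero. Therefore
$$
\tau T/\varepsilon\rightharpoonup\tau_0W,\qquad\omega/\varepsilon\rightharpoonup\omega_0=\operatorname{skew}(B_0W),\qquad t/\varepsilon\rightharpoonup0,\qquad X/\varepsilon\rightharpoonup X_0=\tau_0W+2\omega_0 .
$$
It follows that $(v_n,W)$ solves (3.3)–(3.4) with
$$
\gamma_n=\ell g(0)^\perp+\ell\sum_k\langle g(0),p_k(0)\rangle e_k,\qquad\gamma_n\to\ell g(0).
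$$

The system (3.4) has injective symbol. Indeed, at a frequency $\xi\ne0$ its first equation gives $\omega_0=\operatorname{skew}(\xi\otimes\xi')$ for some $\xi'$, and the second then gives $\omega_0:X_0=0$. This forces $W=0$, since $\tau_0+\sigma_j+\sigma_k>0$ for the eigenvalues $\sigma_j$ of $B_0$. So $W$ is smooth, and $h_n=B_0^{-1}\nabla v_n+We$ is bounded in $C^3(U_6)$.

*Step 2: a weak bound for the isotropic part on $D$.* Write $\operatorname{sym}X=F+\nu I$ with $\nu=1_D\operatorname{tr}X/d$. By (3.1), $|F|\le C\Xi$, and for $\varphi\in H^2$ with compact support in $U_8$,
$$
\int\nu\,\Delta\varphi=-\int F:\nabla^2\varphi-\varepsilon^2\int\Lambda_n\varphi. \tag{3.11}
$$
By (3.9), $|\int\nu\varphi|\le C\varepsilon^2\|\varphi\|_{C^1}$. This improves to
$$
\Big|\int\nu\varphi\Big|\le C\varepsilon^2\|\varphi\|_{C^{0,1/2}}\qquad\text{if }\operatorname{supp}\varphi\subset U_6. \tag{3.12}
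$$
To see this, let $\varphi_1$ be the Newtonian potential of $\varphi$, multiplied by a cutoff in $C_c^\infty(U_8)$ equal to $1$ on $U_7$. Schauder's estimate gives $\|\varphi_1\|_{C^2}+\|\Delta\varphi_1-\varphi\|_{C^1}\le C\|\varphi\|_{C^{0,1/2}}$. Applying (3.11) to $\varphi_1$ yields (3.12).

*Step 3: strong convergence.* Put $B'=B_0+\tau_0\nabla^2\chi$, so that $\tau'=\tau_0(1-\Delta\chi)$ vanishes on $D$. Writing $B_0=I+\delta Z_0$ and $B'=I+\delta Z'$, we have
$$
Z'=Z_0+(1-\operatorname{tr}Z_0)\nabla^2\chi\ge Z_0-o(1)I,\qquad\operatorname{tr}Z'\le1 .
$$
So $B'$ lies in $\Sigma$, together with all its traceless symmetric perturbations of some fixed size. By (2.1), $\operatorname{sgn}\delta\,(B-B'):Y\ge c|Y^\circ|$. On $D^c$,
$$
\tau B'-\tau'B=\tau_0\big((\Delta\chi)B_0+\tau_0\nabla^2\chi\big)+o(1).
$$
For $M\ge0$ we have $(\operatorname{tr}M)B_0+\tau_0M\ge0$, because $B_0$ and $B_0+\tau_0I$ are positive. The term $P$ of (3.2) therefore satisfies
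$$
\operatorname{sgn}\delta\ P\ge c|Y^\circ|+c\,1_D|\tau||q|^2-o(1)\,1_{D^c}|q|^2. \tag{3.13}
$$

Let $z=w-B_0x-\tau_0\nabla\chi$, shifted to have mean zero on $U_7$. Then $\nabla z=\nabla w-B'\to0$ in $L^2$. The Helmholtz decomposition and Gaffney's inequality on the ball $U_7$ give
$$
z=\nabla\psi+\tilde w,\qquad\operatorname{div}\tilde w=t,\qquad\|\tilde w\|_{H^1}\le C(\|\omega\|_{L^2}+\|t\|_{L^2})\le C\varepsilon .
$$
Here $\tilde w$ is the solenoidal part of $z$ tangent to the boundary, plus the gradient of the Dirichlet potential of $t$. Take $\psi$ with mean zero. Then $\psi\to0$ in $H^1$, and $\Delta\psi=\operatorname{tr}(B-B')\to0$ in every $L^s$ with $s<\infty$. Hence $\psi\to0$ in $C^{1,1/2}(U_6)$.

Fix $0\le\zeta\in C_c^\infty(U_6)$ with $\zeta=1$ on $U_5$. Applying (3.11) to $\zeta\psi$ and then using (3.12), we find
$$
\int\zeta\,\nabla^2\psi:X=-\varepsilon^2\int\Lambda_n\zeta\psi-\int(2\nabla\zeta\otimes\nabla\psi+\psi\nabla^2\zeta):(F+\nu I)=o(\varepsilon^2). \tag{3.14}
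$$

Put $V=\nabla\tilde w$, so that $\operatorname{skew}V=\omega$ and $\operatorname{tr}V=t$. Let $V_0$ be the weak limit of $V/\varepsilon$. Write $R\simeq R_0$ if $\varepsilon^{-2}\int\zeta R\to\int\zeta R_0$. The div–curl lemma and the weak continuity of $2\times2$ minors give
$$
V:X\simeq V_0:X_0,\qquad|V|^2-2|\omega|^2-t^2=\operatorname{tr}(V^2)-(\operatorname{tr}V)^2\simeq|V_0|^2-2|\omega_0|^2 .
$$
Since $W$ is skew, $V_0:X_0=\tau_0W:V_0+2|\omega_0|^2$ and $W:V_0=B_0W:W$. Together with (3.2) and (3.14), these facts give
$$
P+\tau BT:T+|V|^2\simeq\tau_0B_0W:W+|V_0|^2, \tag{3.15}
$$
$$
\tau T:V+|V|^2\simeq\tau_0W:V_0+|V_0|^2. \tag{3.16}
$$
If $\delta>0$ we use (3.15). If $\delta<0$ we subtract (3.15) from twice (3.16), which gives
$$
-P+|\tau|(B+\tau I)T:T+|V+\tau T|^2\simeq|\tau_0|(B_0+\tau_0I)W:W+|V_0+\tau_0W|^2 .
$$

In either case the last two terms on the left are nonnegative. By weak lower semicontinuity, they already account for the whole right-hand side, even if the first of them is restricted to $D^c$. Thus the two positive terms in (3.13) have integral $o(\varepsilon^2)$ over $U_5$. Moreover, the norms converge, so $1_{D^c}T/\varepsilon\to W$ and $V/\varepsilon\to V_0$ strongly in $L^2(U_5)$. With (3.10), we conclude that
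$$
\int_{D\cap U_5}\Xi=o(\varepsilon^2),\qquad1_{D^c}\frac q\varepsilon-h_n\to0\ \text{ in }L^2(U_5),\qquad\frac F{\varepsilon^2}+\frac12L_{B_0}(G(h_n))\to0\ \text{ in }L^1(U_5). \tag{3.17}
$$

*Step 4: the isotropic part disappears.* Let $\varphi\in C_c^\infty(U_5)$. Since $\Delta\chi=1$ wherever $\nu\ne0$,
$$
\int\nu\varphi=\int\nu\,\Delta(\varphi\chi)-\int\nu\,(2\nabla\varphi\cdot\nabla\chi+\chi\Delta\varphi).
$$
The last integral is $o(\varepsilon^2)$ by (3.12). So is the preceding one, by (3.11) and (3.17), because $\nabla^2(\varphi\chi)$ is bounded and tends to zero in $L^1$. Hence $\nu/\varepsilon^2\to0$ in distributions on $U_5$. By (3.12) and the compact embedding $C^1\subset C^{0,1/2}$, the convergence is uniform over $\varphi\in C^1_c(U_1)$ with $|\nabla\varphi|\le1$.

Return to (3.11). It shows that $Q_n=\operatorname{div}\operatorname{div}L_{B_0}(G(h_n))$ tends to $2\ell^2\Lambda$ in distributions on $U_5$. As $Q_n$ is bounded in $C^1$, the convergence is uniform on $U_1$. Lemma 3.1 now gives
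$$
\sup_{U_1}|\nabla h_n|^2\le C\ell^2\Lambda+o(1),\qquad\ell^2|g(0)|^2\le C_*\ell^2\Lambda. \tag{3.18}
$$

*Step 5: conclusion.* Since $W$ is skew, (3.8) and (3.17) imply $\int_{U_1}h_n\to0$. From (3.17), Step 4 and Poincaré's inequality,
$$
\frac{\Phi(r_n)}{\varepsilon_n^2}\le C\int_{U_1}|h_n|^2+o(1)\le C\ell^2\Lambda+o(1).
$$
In case 2 this is the assertion. In case 1 the left-hand side tends to $1-\ell^2$, so $\ell\ne0$. We may therefore divide the second inequality of (3.18) by $\ell^2$. ∎

**Theorem 3.4.** *The following hold at almost every $y\in E$.*

1. *Under (C), $|g(y)|^2\le C_*\sum_k\langle p_k(y),\partial_kg(y)\rangle$, where $C_*$ is the constant of Lemma 3.1 for $B_0=B(y)$.*
2. *If $g=0$ in $U$ and $\perp$ refers to the frame $p(y)$, then $\int_{y+U_r}|\nabla u^\perp|^2=O(r^{2N})$ as $r\to0$, for every $N$.*

*Proof.* Put $\Phi_N(r)=\Phi(r)+r^{2N}$.

1. If $\Phi_1(8r)>100\,\Phi_1(r)$ held for all small $r$, iteration would contradict $\Phi_1(r)\ge r^2$. So there is a sequence to which Lemma 3.3 applies.

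2. By Lemma 3.3, every sufficiently small $r$ satisfies $\Phi(r)\le r^{2N}$ or $\Phi_N(8r)>8^{2N}\Phi_N(r)$. Hence
$$
r^{-2N}\Phi_N(r)\le\max\{2,\ (8r)^{-2N}\Phi_N(8r)\},
$$
and iteration gives $\Phi(r)=O(r^{2N})$. Summing the bounds from (3.7) over the radii $8^{-j}r$ yields $|e^r-p(y)|=O(r^N)$. The claim follows from (3.6). ∎

## 4 The structure of optimal designs

We now return to (P).

**Theorem 4.1.** *Let $(\theta^*,A^*)$ solve (P), with state $u^*$, and let $E$ be given by (1.2). There is $\pi^*\in\partial\mathcal R(\mathcal J(\theta^*,A^*))$ such that the following hold for every open $U\subset\Omega$ with $f|_U\in L^2(S;H^1(U))^m$.*

1. *For energy maximization, (1.3) holds a.e. on $E\cap U$.*
2. *For compliance minimization with $\beta/\alpha\le(d+1)/(d-1)$, (1.3) holds a.e. on $E\cap U$ with a finite constant, depending on the point, in place of $C_0$.*
3. *In both problems and for all $\alpha<\beta$, suppose that $d=2$, $U$ is connected, $f=0$ on $U$ and $|E\cap U|>0$. Then there are $\mathbb R^m$-valued random variables $\xi_1,\xi_2$ and deterministic $w_1,w_2\in H^1(U)$ such that*
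$$
\nabla u^*=\xi_1\otimes\nabla w_1+\xi_2\otimes\nabla w_2\quad\text{in }U,\ \text{ a.s. on }\{\pi^*>0\}.
$$

*Proof.* Lemmas 2.2 and 2.3 place us in the setting of Section 3. Since $p(y)$ is a frame, Theorem 3.4 gives $|g|^2\le C_*\sqrt d\,|\nabla g|$ in the norm of $\mathcal H$. This means
$$
\big(\mathbb E[\pi^*|f|^2]\big)^2\le d\,C_*^2a^2\rho^2\,\mathbb E[\pi^*|\nabla f|^2].
$$
For energy maximization $C_*=d\kappa$ and $a=\alpha$, so the constant equals $C_0$. This proves parts 1 and 2.

In part 3, choose $y\in E\cap U$ as in Theorem 3.4. Each coordinate of $u^\perp$ solves $\operatorname{div}(A(B)\nabla\,\cdot)=0$ in $U$ and, after subtraction of a constant, vanishes to infinite order at $y$. In the plane such a solution vanishes identically, even for bounded measurable uniformly elliptic coefficients [1]. So $\nabla u^\perp=0$ in $U$, and we take $\xi_k=p_k(y)$. ∎

**Theorem 4.2.** *Suppose that $\Omega$ is, up to a null set, a countable union of open sets $\Omega_j$, and that $f(s,x)=\xi_j(s)$ on $\Omega_j$, with $\xi_j\ne0$ a.s. If $\mathcal R=\mathbb E$, it suffices that $\mathbb P(\xi_j\neq0)>0$. Consider energy maximization, or compliance minimization with $\beta/\alpha\le(d+1)/(d-1)$.*

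*Then every solution of (P) satisfies $\lambda_{\max}(A^*)=\lambda^+_{\theta^*}$ a.e. There is a solution with the same $\theta^*$ consisting of sequential laminates of rank at most $d-1$. If $d=2$, every solution is a simple laminate almost everywhere.*

*Proof.* On $\Omega_j$ the right-hand side of (1.3) vanishes and the left-hand side is positive. Hence $|E|=0$. By Lemma 2.2, the optimal design $A(B)$ of Lemma 2.3 has $B\in\partial\Sigma$ a.e., so its rank is at most $d-1$. ∎

For example, Theorem 4.2 applies to the loads $1\pm1_{\Omega_0}$ and the conductivities $\alpha=1$, $\beta=2$ used in the computations of [6], for both objectives.

**Remark 4.3.** Suppose that $\mathcal R$ is positively homogeneous, as CVaR is. Then $\mathbb E[\pi^*X]\le\mathcal R[X]$ for all $X$. For energy maximization, $E\cap U$ is therefore contained, up to a null set, in
$$
\Big\{x:\ \big(\mathcal R[-|f(\cdot,x)|^2]\big)^2\le C_0\,\mathcal R[|\nabla f(\cdot,x)|^2]\Big\},
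$$
which can be computed from the data alone. In [3, §4.1] the load is $1$ plus a truncated Karhunen–Loève sum with smooth modes. With the other parameters fixed, this set is empty once the variance is small enough.

**Remark 4.4.** In an unloaded planar region, additional randomness removes rank-two laminates. Let $d=2$ and $m=1$, and let $f=0$ on a connected open set $U$. Take $\varphi_1,\varphi_2,\varphi_3\in C_c^\infty(\Omega)$ with gradients supported in $U$, and suppose that the three variables $\int f\varphi_j$ have a joint density. This happens, for instance, when $U$ surrounds three separate sources whose total strengths have a joint density.

Then $|E\cap U|=0$ in both problems. Otherwise part 3 of Theorem 4.1 would make the variables $\int f\varphi_j=\int A^*\nabla u^*\cdot\nabla\varphi_j$ linearly dependent on $\{\pi^*>0\}$, an event of positive probability.

### 4.1 Two examples

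The examples show that the hypotheses cannot simply be dropped. In both, $d=2$, $m=1$, $\mathcal R=\mathbb E$ and $\lambda=(\beta-\alpha)\kappa$, so that $\rho=1$. The domain $\Omega$ is a square centered at the origin, $U$ is a small concentric disc, and $\xi_1,\xi_2$ are independent standard Gaussian variables.

**Example 4.5 (optimal laminates of full rank).** Consider energy maximization. On $U$, let $w=w_1+iw_2$ be one of the functions $\sigma z$ and $\sigma e^z$, where $z=x_1+ix_2$ and $1<\sigma<\kappa/2$. Put $B=|w'|I$, which lies in $\operatorname{int}\Sigma$ if $U$ is small.

Extend $w$ to $H^1_0(\Omega;\mathbb R^2)$ so that $|\operatorname{div}w|\ge\kappa$ outside $U$. This is possible because the divergence maps $H^1_0(\Omega\setminus\overline U;\mathbb R^2)$ onto the $L^2$ functions of mean zero. Use the pure phase $\alpha$ outside $U$, and set
$$
f=\xi_1f^1+\xi_2f^2,\qquad f^k=-\operatorname{div}(A(B)\nabla w_k).
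$$

We claim that $B$ is globally optimal. By Lemma 2.2 it suffices to compare it with other laminates $B'$. Their cost is $\lambda|\Omega|+\alpha\min_v\mathcal I(B',v)$, where $v$ ranges over $H^1_0(\Omega;\mathbb R^2)$ and
$$
\mathcal I(B',v)=\int_\Omega\Big(|\nabla v|^2+\tau'(\nabla v:B'^{-1}\nabla v-\kappa)\Big)-\frac2\alpha\sum_k\int_\Omega f^kv_k .
$$
Put $n=((\operatorname{div}v)^2+(\operatorname{curl}v)^2)^{1/2}$. Then $\int|\nabla v|^2=\int n^2$. Since $n$ is the maximum of $O:\nabla v$ over rotations $O$, we also have $\nabla v:B'^{-1}\nabla v\ge2n-\operatorname{tr}B'$. The first integral is therefore at least $\int H(n)$, where
$$
H(n)=\min_{\tau'\ge0}\big((n+\tau')^2-2\kappa\tau'\big)=\begin{cases}2\kappa n-\kappa^2,&n\le\kappa,\\ n^2,&n\ge\kappa.\end{cases}
$$
This gives a lower bound for $\mathcal I$ that is convex in $v$, independent of $B'$, and attained at $(B,w)$. As $w$ is a critical point of $\mathcal I(B,\cdot)$, it minimizes this convex lower bound. The claim follows.

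In $U$ the load is $0$ for the first choice of $w$, and $(\alpha+\beta)(\xi_1\cos x_2+\xi_2\sin x_2)$ for the second. So part 3 of Theorem 4.1 describes a situation that does occur, and in Theorem 4.2 "constant" cannot be replaced by "smooth" on $U$.

**Example 4.6 (the threshold $\beta/\alpha=3$).** Consider compliance minimization, so that $\kappa=1+\alpha/\beta$. With $r=|x|$, put
$$
u=\frac\kappa4\Big((3-r^2)(\xi_1x_1+\xi_2x_2)-3r^2\Big),\qquad B=\frac\kappa4\Big((3-r^2)I+4\,x\otimes x\Big).
$$
Then $\tau=-\frac\kappa2(1+r^2)$. Near the origin, $B\in\operatorname{int}\Sigma$ exactly when $\kappa<4/3$, that is, when $\beta>3\alpha$.

Identify the span of $\xi_1,\xi_2,1$ with $\mathbb R^2\times\mathbb R$, and let $\hat r,\hat\phi$ be the polar unit vectors. The radial and angular components of $p$ are
$$
\frac{((1-r^2)\hat r,\,-2r)}{1+r^2}\qquad\text{and}\qquad(\hat\phi,0).
$$
They are orthonormal, so $Y=0$. The corresponding components of $\nabla u+\tau p$ are $\frac\kappa4((1-r^2)\hat r,-2r)$ and $\frac\kappa4(1-3r^2)(\hat\phi,0)$, and the divergence is $(0,-\kappa)$. Thus (2.1) holds in $U$ with laminates of rank two and the constant load $f=\alpha+\beta$.

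To obtain a solution of (2.1) on all of $\Omega$, extend $u$ smoothly with compact support. Outside $U$, choose $B$ as a measurable maximizer of $\tau\,(G(\nabla u):B^{-1}-\kappa)$ over $\Sigma$, and define $f$ by the state equation. Condition (C) in Theorem 3.4 is therefore sharp in the plane. We do not claim that this stationary design is a global minimizer.

## 5 Conclusion

The pointwise optimality conditions for random loads allow laminates of full rank, but the state equation restricts them severely. For energy maximization they can occur only where the load satisfies (1.3). For nonvanishing piecewise constant loads in the plane, the risk-averse problem can thus be posed over a volume fraction and one lamination angle without any loss.

Three questions remain open. We do not know whether the threshold $3$ is also sharp for global minimizers. For $d\ge3$, the infinite-order vanishing in Theorem 3.4 may or may not imply the analogue of part 3 of Theorem 4.1. Finally, the general objectives of [3] are not covered, since our proof uses the fact that the adjoint state equals $\pm u$.
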